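# When Model Averaging Disables the Learning-Rate Tuning of Batch Normalization

Claude

*Autonomous unpublished manuscript*

***Abstract*—On a smooth batch-normalized loss, SGD converges at any constant learning rate, because the weight norm grows and lowers the effective rate. We ask whether this remains true when $P$ learners, all sampling the same data, average their models every $K$ steps. In general it does not, and we determine when it fails.**

Training cannot stall at any learning rate if $(K-1)(P-1)\le 1$. For every other pair $(K,P)$ there is a threshold for the initial effective rate, of order $1/(PKL)$, where $L$ is the smoothness constant. Below it, the rate tunes itself and training has linear speedup. Above it, there are losses on which the effective rate and the gradient stay bounded away from zero for a time exponential in the dimension. Averaging can even raise the effective rate by a factor of order $P$.

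We also give a repair that communicates one more scalar per round. It converges at every constant learning rate, with linear speedup and a leading term that does not depend on that rate.

## I. Introduction

Cong et al. [2] train batch-normalized networks with AAVG, an algorithm in which $P$ learners take $K$ local steps and then average their weights. One of their aims is to avoid searching for a learning-rate schedule. They observe that averaging disturbs the internal state of the optimizer and the running statistics of batch normalization, and they adjust both.

A normalized network has a third piece of state, the norm of its weights. Batch normalization [4] makes the loss invariant to the scale of $w$, so a learning rate $\gamma$ moves the direction of $w$ at the *effective rate* $\gamma/\|w\|^2$ (e.g., see [10]). No SGD step decreases $\|w\|$. Arora, Li and Lyu [1], building on WNGrad [11], used this to bound the squared gradient by $O(\log T/\sqrt T)$ after $T$ steps, for any constant $\gamma$. Li et al. [7] analyze the same setting with weight decay. These results concern one learner.

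Averaging shortens vectors. Can it undo the growth of the norm, and so switch the tuning off?

As far as we know, this question has not been studied. The usual analyses of model averaging set the stepsize from the problem constants (e.g., see [13], [9], [6]). Parameter-free variants normalize or clip the updates and fix the horizon in advance [12], [8]. Du et al. [3] argue that rate-tuning keeps the weight norms of different devices balanced, and Jordan et al. [5] document shrinking activations when trained networks are merged.

When the learners share a data distribution, one might expect no difficulty. If the steps were independent and centered, averaging would cancel a fraction $1-1/P$ of the norm growth and leave the rest. However, curvature can amplify the disagreement between learners by a relative amount of order $\eta KL$, where $\eta$ is the effective rate. The remaining fraction $1/P$ is therefore at risk once $\eta KL\gtrsim 1/P$. Up to a constant, this is the regime $LK\gamma/2\ge 1/P$ in which [2, Theorem 2] makes its case for sparse communication. The difficulty is to show that a bounded loss can sustain the amplification round after round.

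Our main contributions are an exact classification of the pairs $(K,P)$ that can stall, matching bounds on the learning-rate threshold, and an averaging rule that removes the threshold.

Section II describes the setting. Section III shows where rate-tuning survives, and Section IV shows where it fails. Section V customizes the averaging step. Section VI discusses speedups, and Section VII concludes.

## II. Normalized networks

We minimize $F(w)=\mathbb E f(w;\xi)$ over $\mathbb R^d\setminus\{0\}$, with $d\ge2$. As in the main analysis of [7], the weights form one scale-invariant group. A sample $\xi$ may stand for a set of inputs that are normalized together.

**Assumption 1.** Each $f(\cdot;\xi)$ is continuously differentiable, and $f(tw;\xi)=f(w;\xi)$ for $t>0$.

**Assumption 2.** For unit vectors $u,v$, we have $\|\nabla f(u;\xi)-\nabla f(v;\xi)\|\le L\|u-v\|$.

**Assumption 3.** For unit vectors $u$, we have $\mathbb E\nabla f(u;\xi)=\nabla F(u)$ and $\mathbb E\|\nabla f(u;\xi)-\nabla F(u)\|^2\le M$.

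We subtract a constant so that $\min F=0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Lemma 1.** *Let $f$ be a sample loss, an average of sample losses, or $F$.*

*(a) $\langle\nabla f(w),w\rangle=0$ and $\|\nabla f(w)\|\le 2L/\|w\|$.*

*(b) If $\|w\|,\|w'\|\ge1$, then $\|\nabla f(w)-\nabla f(w')\|\le3L\|w-w'\|$.*

*(c) $0\le F\le2\pi L$. If $\|u\|=1$ and $u+D\ne0$, then*
$$|F(u+D)-F(u)-\langle\nabla F(u),D\rangle|\le30L\|D\|^2.$$

*Proof.* Scale invariance gives the orthogonality and the identity $\nabla f(w)=\nabla f(w/\|w\|)/\|w\|$. The gradient vanishes at a minimizer on the sphere, which gives (a). Outside the unit ball, the maps $w/\|w\|$ and $1/\|w\|$ are 1-Lipschitz, which gives (b).

Integrating along a great circle bounds $F$. If $\|D\|\le1/2$, the gradient is $12L$-Lipschitz between $u$ and $u+D$, so the remainder in (c) is at most $6L\|D\|^2$. Otherwise it is at most $2\pi L+2L\|D\|\le30L\|D\|^2$. □

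## III. Model averaging on normalized networks

### A. The algorithm

Alg. 1 is AAVG with fixed stepsize and batchsize, which is the version analyzed in [2]. All mini-batches are independent. If an average equals zero, the run stops and its effective rate is taken to be infinite.

**Algorithm 1** Model averaging $(K,P,B,\gamma,N)$

```
1: initialize w̃_1 ≠ 0
2: for n = 1, ..., N do
3:     for j = 1, ..., P in parallel do
4:         w_0^j ← w̃_n
5:         for k = 0, ..., K−1 do
6:             let f_k^j be the mean loss of B fresh samples
7:             w_{k+1}^j ← w_k^j − γ ∇f_k^j(w_k^j)
8:     w̃_{n+1} ← (1/P) Σ_j w_K^j
```

Write
$$u_n=\frac{\widetilde w_n}{\|\widetilde w_n\|},\qquad g_n=\|\nabla F(u_n)\|,\qquad F_n=F(u_n),$$
$$\eta_n=\frac{\gamma}{\|\widetilde w_n\|^2},\qquad h_n=\eta_nKL,\qquad \beta_n=\frac1{K\eta_n}=\frac L{h_n}.$$
As in [1], convergence is measured by the gradient on the sphere, $g_n$.

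To study one round, we condition on its starting point, drop the index $n$, and divide all weights by $\|\widetilde w_n\|$. A learner then starts at the unit vector $u$ and uses stepsize $\eta$. By Lemma 1(a), its iterates $w_k$ have norm at least 1. Define
$$D=w_K-u,\qquad R=\max_{k\le K}\|w_k-u\|,\qquad Q=\sum_{k<K}\|w_{k+1}-w_k\|^2 .$$
Then $R\le2h$ and $Q\le4h^2/K$. Also $\mathbb EQ=A+W$, where
$$A=\eta^2\sum_{k<K}\mathbb E\|\nabla F(w_k)\|^2\ge\eta^2g^2,$$
$$W=\eta^2\sum_{k<K}\mathbb E\|\nabla f_k(w_k)-\nabla F(w_k)\|^2\le\frac{\eta^2KM}B .$$

Let $\bar D$ be the mean of the $D_j$ over the learners, and define $X$ by $\beta_{n+1}=\beta_n(1+X)$. Each step is orthogonal to the current weights, so $\|w_K\|^2=1+Q$. Hence
$$X=\frac1P\sum_jQ_j-\frac1P\sum_j\|D_j-\bar D\|^2,\qquad \mathbb EX=\mathbb EQ-\Big(1-\frac1P\Big)\operatorname{Var}D, \tag{1}$$
where $\operatorname{Var}D=\mathbb E\|D-\mathbb ED\|^2$. In particular, $|X|\le4h^2$.

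**Lemma 2.** *(a) If $(K-1)(P-1)\le1$, then $\mathbb EX\ge\eta^2g^2$.*

*(b) If $h\le1/(15P)$, then*
$$A+\frac W{2P}\le\mathbb EX\le A+\frac{3W}{2P},\qquad \mathbb E[X^2]\le Ch^2\,\mathbb EX .$$

*Proof.* (a) The displacement $D$ is a sum of $K$ steps, the first of which has mean $-\eta\nabla F(u)$. By Cauchy–Schwarz, $\operatorname{Var}D\le K(\mathbb EQ-\eta^2g^2)$. The hypothesis is equivalent to $K(1-1/P)\le1$, so (1) gives the claim.

(b) The variance of $w_{k+1}$ is the variance of $w_k-\eta\nabla F(w_k)$ plus the $k$-th term of $W$. A variance is half the mean squared distance between two independent copies. By Lemma 1(b), the map $w\mapsto w-\eta\nabla F(w)$ therefore multiplies the variance by a factor between $(1-3\eta L)^2$ and $(1+3\eta L)^2$. Thus
$$|\operatorname{Var}D-W|\le(e^{6h}-1)W\le \frac W{2P},$$
and (1) gives the bounds on $\mathbb EX$.

For the second moment, write $X=P^{-1}\sum_jY_j+Z$, with $Y_j=Q_j-\|D_j-\mathbb ED\|^2$ and $Z=\|\bar D-\mathbb ED\|^2$. The $Y_j$ are independent. We have $|Y_j|,Z\le16h^2$, $\mathbb E|Y_j|\le3\mathbb EQ$ and $\mathbb EZ\le2\mathbb EQ/P$. So
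$$\operatorname{Var}X\le Ch^2\,\mathbb EQ/P\le Ch^2\,\mathbb EX.$$
Finally, $(\mathbb EX)^2\le4h^2\mathbb EX$. □

**Lemma 3.** *Let $G=K^{-1}\sum_{k<K}\nabla f_k(u)$. Then*
$$\|D+G/\beta\|\le3hR. \tag{2}$$
*If $h\le1/240$, then also*
$$\mathbb ER^2\le8g^2/\beta^2+32W, \tag{3}$$
$$\mathbb EF_{n+1}-F_n\le-\frac{g^2}{2\beta}+CL\Big(h+\frac1P\Big)\mathbb ER^2 . \tag{4}$$

*Proof.* Lemma 1(b) gives (2).

Split each step into its conditional mean and its noise. This gives $R\le g/\beta+3hR+R'$, where $R'$ is the largest norm of a partial sum of the noise terms. Doob's inequality gives $\mathbb ER'^2\le4W$, and (3) follows.

By (2), $\mathbb ED$ is within $3h\,\mathbb ER$ of $-\nabla F(u)/\beta$. Consequently
$$\langle\nabla F(u),\mathbb ED\rangle\le-\frac{3g^2}{4\beta}+9Lh\,\mathbb ER^2,\qquad \mathbb E\|\bar D\|^2\le\frac{2g^2}{\beta^2}+\Big(18h^2+\frac1P\Big)\mathbb ER^2 .$$
Inserting these in Lemma 1(c), and using $60h\le1/4$, gives (4). □

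### B. Where rate-tuning survives

Fix $K,P,B,L$. We say that Alg. 1 *can stall at rate $\eta_1$* if there is a $\delta>0$ with the following property. For arbitrarily large $N$, some problem satisfying the assumptions has, with probability at least $1/2$,
$$\eta_n\in[\eta_1/2,\,2\eta_1]\ \text{ for all } n\le N,\qquad\text{and}\qquad \frac1N\sum_{n\le N}g_n^2\ge\delta .$$
The dimension of the problem may depend on $N$.

**Theorem 1.** *Let $0<\eta_-\le\eta_1\le\eta_+$, and let $\tau$ be the first $n$ with $\eta_n\notin[\eta_-,\eta_+]$. If $(K-1)(P-1)\le1$, or if $\eta_+\le1/(15PKL)$, then*
$$\mathbb E\sum_{n<\tau}g_n^2\le\frac1{\eta_-}\Big(\frac1{\eta_-}+4KL^2\eta_+\Big).$$
*Thus Alg. 1 cannot stall if $(K-1)(P-1)\le1$, or if $\eta_1\le1/(30PKL)$.*

*Proof.* Before $\tau$, the increment of $1/\eta_n$ is $X/\eta_n$. By Lemma 2, its conditional mean is at least $\eta_-g_n^2$. By (1) and the bound on $Q$, the increment is at most $4KL^2\eta_+$. The stopped process therefore never exceeds $1/\eta_-+4KL^2\eta_+$. Summing the conditional means gives the bound. A stall would make the left side at least $N\delta/2$ for arbitrarily large $N$. □

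Below the threshold, the norm also produces a good learning-rate schedule.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose $\eta_1\le c_0/(PKL)$, and let $\tau$ be the first $n$ with $\eta_n>2\eta_1$. Then $\Pr(\tau<\infty)\le e^{-c/h_1^2}\le e^{-P^2}$, and for every $N$,*
$$\mathbb E\,\frac1N\sum_{n=1}^Ng_n^2\,\mathbf 1_{n<\tau}\le CL\sqrt{\frac M{BPKN}}+\frac{CL}{\eta_1KN}.$$

*Proof.* Before $\tau$ we have $h\le2h_1\le2c_0/P$, so Lemmas 2(b) and 3 apply when $c_0$ is small.

The increment of $\beta_n/\beta_1$ is $V=(h_1/h)X$. It satisfies $|V|\le8h_1^2$ and $\mathbb E[V^2]\le Ch_1^2\,\mathbb EV$. For $\theta=c/h_1^2$ with $c$ small,
$$\mathbb Ee^{-\theta V}\le1-\theta\,\mathbb EV+\theta^2\,\mathbb E[V^2]\le1 .$$
So $\exp(-\theta\beta_{n\wedge\tau}/\beta_1)$ is a supermartingale. Since $\beta_\tau<\beta_1/2$, we get $\Pr(\tau<\infty)\le e^{-\theta/2}$.

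For the rate, we use the potential $\beta_nF_n$. Its increment is
$$\beta_n\big[(F_{n+1}-F_n)+XF_n+X(F_{n+1}-F_n)\big].$$
By (3), (4) and $W/P\le2\mathbb EX$, the first term in brackets has mean at most $-g^2/(4\beta)+CL\,\mathbb EX$. The second has mean at most $2\pi L\,\mathbb EX$. For the third, Lemma 1 gives $|F_{n+1}-F_n|\le32L\|\bar D\|$, so its mean is at most
$$CL\sqrt{h^2\,\mathbb EX\;\mathbb ER^2}\le CL\,(\mathbb EX+h^2\mathbb ER^2)\le CL\,\mathbb EX+Ch^3g^2/\beta .$$
For small $c_0$, these three bounds give
$$g_n^2/8\le\beta_nF_n-\mathbb E[\beta_{n+1}F_{n+1}]+CL\,\mathbb E[\beta_{n+1}-\beta_n].$$
Put $T=\min(\tau,N+1)$ and $S=\mathbb E\sum_{n<T}g_n^2$. Summing gives $S\le CL(\beta_1+\mathbb E\beta_T)$.

It remains to bound $\beta_T$. Lemma 1(b) and (3) give
$$A\le\eta^2K(2g^2+18L^2\mathbb ER^2)\le C(\eta^2Kg^2+W/P).$$
By Lemma 2(b),
$$\mathbb E[\beta_{n+1}^2-\beta_n^2]\le C\beta_n^2\,\mathbb EX\le C\Big(g_n^2+\frac M{BPK}\Big).$$
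Hence $\mathbb E\beta_T\le\beta_1+C\sqrt{S+NM/(BPK)}$. Solving for $S$ and using $L\le\beta_1$ completes the proof. □

## IV. Stalling above the threshold

The next theorem shows that the first condition of Theorem 1 is exact, and that the second is tight up to an absolute constant.

**Theorem 3.** *Let $(K-1)(P-1)\ge2$, $B\ge1$ and $\eta_1\ge C/(PKL)$. There are $a>0$ and $d_0$, depending only on $K,P,B$, such that the following holds for every $0<M\le a/\eta_1^2$ and every odd $d\ge d_0$.*

*(a) There is a problem on $\mathbb R^d$, with a finite training set and satisfying Assumptions 1–3, and an initial direction for which, with probability at least $1-e^{-ad}$,*
$$\frac{\eta_1}2\le\eta_n\le\frac{3\eta_1}2\quad(n\le e^{ad}),\qquad g_n^2\ge\frac{cM}{BKP^2}\quad(CP\le n\le e^{ad}).$$

*(b) If $P\ge1500$, there is also such a problem for which, with the same probability, $\eta_n\ge P\eta_1/1500$ whenever $1/(aM\eta_1^2)\le n\le e^{ad}$.*

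In the construction, each sample kicks a learner in a new direction, and negative curvature pushes the learner further that way. The other learners have not moved in that direction, so averaging divides the displacement by $P$. It then lies in a convex region, where it decays slowly and costs little norm growth. The next round uses new directions.

### A. The loss along one direction

Identify $\mathbb R^2$ with $\mathbb C$. Given $\alpha>0$, a function $\varphi:\mathbb C\to\mathbb R$ and a unit $\kappa\in\mathbb C$, define the orbit of a kick at relative rate $\lambda$ by
$$z_0=\lambda\kappa,\qquad z_{k+1}=z_k-\lambda\big(\alpha z_k+\nabla\varphi(z_k)\big)\quad(0\le k\le K-2). \tag{5}$$
The kicks made in the $K$ steps of a round end at $z_{K-1},\dots,z_0$. Their contribution to (1) will be proportional to
$$\Gamma(\lambda)=\sum_{k=0}^{K-1}\Big[\lambda^2+\sum_{l<k}|z_{l+1}-z_l|^2-\Big(1-\frac1P\Big)|z_k|^2\Big].$$

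**Lemma 4.** *Let $(K-1)(P-1)\ge2$, $\;3/2\le b\le\max(3/2,P/1000)$, and $0<\alpha\le1/(PK)$. There are a unit $\kappa$, an even function $\varphi$ with $C/(PK)$-Lipschitz gradient, and numbers $1/2\le\lambda_-\le\lambda_0<\lambda_+\le b$ such that $1\in\Lambda=[\lambda_-,\lambda_+]$ and:*

*(i) $1/2\le|z_k|\le Cb$ for all $k<K$ and $\lambda\in\Lambda$;*

*(ii) $\varphi$ vanishes on a neighborhood of the union $\mathcal Z$ of the segments $[-z_k/P,\,z_k/P]$, over $k<K$ and $\lambda\in\Lambda$;*

*(iii) $\Gamma(\lambda)\le-c\lambda^2K/P$ on $[\lambda_-,\lambda_0]$, and $\Gamma(\lambda_+)>0$.*

*If $PK\ge1000$, we may take $(\lambda_-,\lambda_0,\lambda_+)=(1,2b/3,b)$.*

*Proof.* **Case $PK\ge1000$.** Put $\kappa=1$, $\nu=100/(PK)$ and $p(x)=\nu\min(x,b-x)$. Note that $\nu b\le0.15$.

Let $\varphi$ be an even function of $x=\operatorname{Re}z$ that vanishes on $[0,7/8]$. Its derivative is $-\alpha x-p(x)$ on $[1,b]$, is affine on $[7/8,1]$, and is constant beyond $b$, with the pieces joined continuously. This derivative is $8(\alpha+\nu)$-Lipschitz.

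For $\lambda\in[1,b]$, the orbit is $z_{k+1}=z_k+\lambda p(z_k)$. It stays in $[\lambda,b]$ because $\lambda\nu\le1$. Since $b/P\le3/4$, properties (i) and (ii) hold. At $\lambda=b$ the orbit is constant, so $\Gamma(b)=Kb^2/P>0$.

Now let $\lambda\le2b/3$ and write $z_k=\lambda(1+t_k)$. The increments $t_{k+1}-t_k=p(z_k)$ lie in $[0,0.075]$ and are at least $\nu(1/2-t_k)$. Therefore
$$t_k\ge\tfrac12\big(1-(1-\nu)^k\big),\qquad \sum_{l<k}(t_{l+1}-t_l)^2\le0.075\,t_k .$$
Let $\bar t$ be the mean of $t_0,\dots,t_{K-1}$. Using $1-1/P\ge1/2$ and Jensen's inequality,
$$\frac{\Gamma(\lambda)}{K\lambda^2}\le\frac1P-0.925\,\bar t-\frac{\bar t^{\,2}}2 .$$
If $K\nu\ge10$, then $\bar t\ge\frac12(1-1/(K\nu))\ge0.45$. The subtracted terms then total at least $0.5175\ge1.03/P$.

If $K\nu<10$, then $1-(1-\nu)^k\ge k\nu/(1+k\nu)\ge k\nu/11$. So $\bar t\ge K\nu/88=100/(88P)$, and the subtracted terms total at least $1.05/P$. This proves (iii).

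**Case $PK<1000$.** There are finitely many such pairs, so constants depending only on $(K,P)$ are absolute. Let
$$e(t,\kappa)=\sum_{k=0}^{K-1}\big[1+kt^2-(1-1/P)|\kappa+kt|^2\big].$$
Then $e(0,\kappa)=K/P>0$, while
$$e(1,1)=\frac{K(K+1)}{6P}\big[3-2(K-1)(P-1)\big]<0 .$$
We can therefore choose a unit $\kappa$ near 1 with $\operatorname{Im}\kappa>0$, and $t\in(0,1)$, such that $e(t,\kappa)=0$. Put $\omega_k=\kappa+kt$.

Prescribe the field $\alpha z+\nabla\varphi(z)$ to equal $-t$ near $\omega_k$ for $k<K-2$, and to equal $-t-J(z-\omega_{K-2})$ near $\omega_{K-2}$. Here $J$ is a real symmetric $2\times2$ matrix, so the required values of $\nabla\varphi$ are gradients of quadratics. Cut these quadratics off inside small disjoint discs contained in $\{\operatorname{Im}z>0.9\operatorname{Im}\kappa\}$, and extend evenly. This defines $\varphi$, with a Lipschitz bound on $\nabla\varphi$ that is uniform in $\alpha$.

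For $\lambda$ near 1, the orbit does not depend on $\alpha$:
$$z_k=\lambda\omega_k\quad(k\le K-2),\qquad z_{K-1}=\lambda\big(\omega_{K-1}+(\lambda-1)J\omega_{K-2}\big).$$
Thus $\Gamma(1)=0$ and
$$\Gamma'(1)=2\big\langle t-(1-1/P)\omega_{K-1},\,J\omega_{K-2}\big\rangle .$$
The first vector has nonzero imaginary part, and a symmetric matrix can send $\omega_{K-2}$ to any vector. Choose $J$ so that $\Gamma'(1)>0$.

Take $\Lambda$ to be a short interval centered at 1, and $\lambda_0=\lambda_-$. Then (i) and (iii) hold. Property (ii) holds because $\mathcal Z\subset\{|\operatorname{Im}z|<0.6\operatorname{Im}\kappa\}$. □

### B. The training problem

*Proof of Theorem 3.* Take $b=3/2$ for (a) and $b=P/1000$ for (b). Apply Lemma 4 with $\alpha=c_1/(PKb^2)$, where $c_1$ is a small absolute constant chosen below. Let $\zeta=\max_{k,\lambda}|z_k|\le Cb$, and let $\varphi$ vanish within distance $\rho>0$ of $\mathcal Z$. Put
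$$r=1+2\zeta KB\Big(1+\frac8{\alpha K}\Big),\qquad \varepsilon=\frac{\eta_1\sqrt M}B .$$
We use one more small parameter $\mu>0$. The notation $o(1)$ refers to $\mu,\varepsilon\to0$. Both $o(\cdot)$ and $O(\cdot)$ may depend on $K,P,B$, but are uniform in the dimension and the round.

Write $d=2m+1$ and $w=(w^\circ,w')\in\mathbb R\times\mathbb C^m$. Choose $I=\lfloor e^{\mu^2m/4}\rfloor$ unit vectors $v_i\in\mathbb R^m$ with pairwise inner products at most $\mu$ in absolute value. Random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

For $x\in\mathbb C^m$, let $x\cdot v_i=\sum_lx_lv_{il}\in\mathbb C$. Let $\chi$ be a fixed smooth function equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Define
$$H(x)=\frac\alpha2\|x\|^2+\chi(\|x\|/r)\sum_{i\le I}\varphi(x\cdot v_i).$$
A sample is a uniform pair $(i,s)$ with $i\le I$ and $s=\pm1$. Its loss is
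$$f(w;i,s)=\frac{\varepsilon^2}{\eta_1}\big[H(x)-Bs\langle x,\kappa v_i\rangle\big],\qquad x=\frac{w'}{\varepsilon\|w\|},$$
where the inner product is the real one. Assumptions 1 and 3 hold, since the noise in the gradient on the sphere has norm at most $\varepsilon B/\eta_1=\sqrt M$. We start at $x=0$.

**Smoothness.** Any set of at most $1/\mu$ of the $v_i$ has a Gram matrix of norm at most 2. Over such a set, $\sum|x\cdot v_i|^2\le2\|x\|^2$.

Take $1/\mu\ge16r^2/\rho^2+2$. At any point with $\|x\|\le2r$, at most $8r^2/\rho^2$ indices then have $|x\cdot v_i|>\rho$. Only these indices contribute to $H$, so two such points together involve at most $1/\mu$ indices.

If $\nabla\varphi$ is $\ell$-Lipschitz, it follows that the sum in $H$ has a $2\ell$-Lipschitz gradient on this ball. The sum and its gradient vanish at 0, so they are bounded there by $4\ell r^2$ and $4\ell r$. By the product rule, $\nabla H$ is $C/(PK)$-Lipschitz everywhere.

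On the unit sphere, $\nabla f(u;i,s)$ is the projection onto $u^\perp$ of
$$\frac\varepsilon{\eta_1}\big(0,\ \nabla H(u'/\varepsilon)-Bs\kappa v_i\big).$$
If $\varepsilon B\le1/(PK)$, both the norm and the Lipschitz constant of this field are at most $C/(PK\eta_1)$. The projection is Lipschitz in $u$. Assumption 2 therefore holds when $\eta_1\ge C/(PKL)$.

### C. The trajectory

The probability that some index $i$ is drawn twice in the first $N$ rounds is at most $(NPKB)^2/I$. This is at most $e^{-ad}$ if $N\le e^{ad}$, $a\le\mu^2/40$ and $d$ is large. We assume from now on that no index repeats. The rest of the proof is deterministic.

For a learner at $w$, put $\lambda=\gamma/(\eta_1\|w\|^2)$ and
$$q=\lambda\Big(\sum_{(i,s)\text{ in the batch}}s\kappa v_i-\nabla H(x)\Big).$$
Its next iterate is
$$w^+=\big(1-\varepsilon^2\langle q,x\rangle\big)w+\varepsilon\|w\|\,(0,q). \tag{6}$$
If $\|x\|\le r$ and $\lambda\le2b$, then $\|w^+\|=(1+O(\varepsilon^2))\|w\|$. Moreover $x^+=\theta x+\theta'q$ with real scalars $\theta,\theta'=1+O(\varepsilon^2)$.

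We follow the coefficients in the expansion $x=\sum_iy_iv_i$ generated by these updates. While $\|y\|_1<r$, the cutoff equals 1 and $|x\cdot v_i-y_i|\le\mu r$. Also $\|x\|^2=\|y\|_2^2+o(1)$, and the same is true for any coefficient vector of bounded $\ell_1$ norm.

Call an index *old* if it was drawn in an earlier round. We prove by induction that, at the start of round $n$:

1. $\lambda_n=\eta_n/\eta_1$ lies in $\Lambda$, and undrawn indices have coefficient zero.
2. Each old coefficient was, just after its first averaging, within $\rho/2$ of $\mathcal Z$ and of modulus between $1/(3P)$ and $2\zeta/P$.
3. In each later round, it was multiplied by a real number between $(1-2\alpha b)^K$ and $(1-\alpha/4)^K$.

These hold for $n=1$. Each round draws $PKB$ indices, and $\alpha K\le1$. Summing geometric series gives
$$\|y_{\rm old}\|_1\le2\zeta KB\cdot\frac8{\alpha K},\qquad \|y_{\rm old}\|_2^2\le\frac{16B\zeta^2}{\alpha P}. \tag{7}$$

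**Local steps.** The set $\mathcal Z$ is star-shaped about 0, so old coefficients stay within $\rho/2$ of it as they shrink. If $\mu r<\rho/2$, then $\nabla\varphi(x\cdot v_i)=0$ for every old index, and for every other index that this learner has not drawn.

In one step, an old coefficient is therefore multiplied by the real number $1-\alpha\lambda_n+o(1)$. A zero coefficient stays zero until this learner draws its index. Once drawn with sign $s$, it follows (5) up to $o(1)$, and equals $sz_k(\lambda_n)+o(1)$ after $k$ further steps.

A learner has at most $KB$ such new coefficients. Together with (7), this keeps $\|y\|_1<r$ at every step.

**Averaging.** By (1) and (6), all the norms in the round agree up to factors $1+O(\varepsilon^2)$. So the next $x$ is a combination of the learners' values with real weights $(1+O(\varepsilon^2))/P$. Each new index belongs to a single learner, and its coefficient becomes $\pm z_k(\lambda_n)/P+o(1)$. Each old coefficient has been multiplied by $(1-\alpha\lambda_n)^K+o(1)$. This preserves statements 2 and 3.

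**The norm.** By (6),
$$Q_j=\varepsilon^2\Big(\sum_k\|q_k^j\|^2+o(1)\Big),\qquad D_j=\varepsilon\Big(0,\sum_kq_k^j\Big)+O(\varepsilon^2).$$
The old coefficients contribute the same vector to every $\sum_kq_k^j$, up to $o(1)$. They do not affect the disagreement term of (1).

The new parts of these vectors have disjoint sets of indices, and each has squared norm $B\sum_k|z_k|^2+o(1)$. The disagreement term is therefore $\varepsilon^2[(1-1/P)B\sum_k|z_k|^2+o(1)]$. So (1) becomes
$$X=\varepsilon^2\big[B\,\Gamma(\lambda_n)+U_n+o(1)\big], \tag{8}$$
where $U_n$ is the contribution of the old coefficients to $\sum_k\|q_k\|^2$. By (7), we may take
$$0\le U_n\le K\alpha^2\lambda_n^2\|y_{\rm old}\|_2^2\le16\alpha\zeta^2\cdot\frac{B\lambda_n^2K}P .$$

Since $\alpha\zeta^2\le Cc_1$, we can fix $c_1$ so that $U_n$ is at most half of the margin given by Lemma 4(iii). Now fix $\mu$ small, and let $\varepsilon$ be any sufficiently small positive number.

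By (8) and the continuity of $\Gamma$, the ratio $X/\varepsilon^2$ is below a negative constant on a fixed neighborhood of $[\lambda_-,\lambda_0]$ in $\Lambda$. It is positive on a fixed neighborhood of $\lambda_+$. The update $\lambda_{n+1}=\lambda_n/(1+X)$ thus points inward near both ends of $\Lambda$, and it has size $O(\varepsilon^2)$. Hence $\lambda_{n+1}\in\Lambda$, which completes the induction.

The same argument shows that $\lambda_n$ enters $[\lambda_0,\lambda_+]$ within $O(\varepsilon^{-2})$ rounds and stays there. For $b=P/1000$ we have $\lambda_0=P/1500$. This proves (b), after decreasing $a$.

**The gradient.** Let $b=3/2$, and put $n_0=\lceil1/(8\alpha bK)\rceil\le CP$. For $n>n_0$, consider the $n_0PKB$ indices drawn in the preceding $n_0$ rounds. By statements 2 and 3, each coefficient has kept at least $3/4$ of its modulus, so its modulus is at least $1/(4P)$. Therefore $\|y\|_2^2\ge cB/(\alpha P)$.

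At an averaged iterate, $\nabla H(x)=\alpha x$. It follows that
$$g_n^2=\frac{\varepsilon^2\alpha^2}{\eta_1^2}\big(\|x\|^2-\varepsilon^2\|x\|^4\big)\ge\frac{c\,\alpha M}{BP}\ge\frac{cM}{BKP^2}.$$
This proves (a). □

The induction works from any initial value $\lambda\in\Lambda$, so a single loss stalls a whole interval of learning rates.

The loss can also be realized with one batch-normalized filter. Apply $w$ to the $2d$ patches $\pm\sqrt d\,e_l$. The responses have mean 0 and variance $\|w\|^2$, so their normalized values are the coordinates of $\pm\sqrt d\,w/\|w\|$. A fixed head can then compute $f$.

## V. Customizing the averaging step

The norm of the averaged model does not affect its predictions, so we are free to set it. Alg. 2 keeps the direction of the average and updates the norm from the distances that the learners traveled. It adapts the accumulator of WNGrad [11] to whole rounds.

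The local steps are unchanged. Each learner tracks its distance from the starting point of the round and adds one scalar to the reduction.

**Algorithm 2** Adjust-norm (replaces line 8 of Alg. 1)

```
1: each learner computes e_j ← max_k ‖w_k^j − w̃_n‖²
2: w̄ ← (1/P) Σ_j w_K^j,   e ← (1/P²) Σ_j e_j
3: if w̄ = 0 then w̄ ← w̃_n
4: w̃_{n+1} ← sqrt(‖w̃_n‖² + e) · w̄/‖w̄‖
```

**Theorem 4.** *With Alg. 2, for every $\gamma>0$ and all $K,P,B,N$,*
$$\mathbb E\,\frac1N\sum_{n=1}^Ng_n^2\le CL\sqrt{\frac M{BPKN}}+\frac{CL^2}N\Big(\frac1{h_1}+\frac{h_1}P+P\log(2+Ph_1)\Big).$$

*Proof.* Now $\beta_{n+1}=\beta_n(1+X)$ with $X=P^{-2}\sum_jR_j^2$. So $0\le X\le4h^2/P$ and $\mathbb EX=\mathbb ER^2/P$. Lemma 3 still holds, because it does not involve the new norm. The sequence $h_n$ is nonincreasing. Let $\tau$ be the first $n$ with $h_n\le1/240$.

Suppose first that $n<\tau$. By (2),
$$R_j\ge\frac h{1+3h}\cdot\frac{\|G_j\|}L\ge\frac{\|G_j\|}{243L}.$$
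Thus $X$ is at least $(243LP)^{-2}\sum_j\|G_j\|^2$. This lower bound is at most 1, because $\|G_j\|\le2L$. Since $\mathbb EG_j=\nabla F(u)$ and $\log(1+t)\ge t/2$ on $[0,1]$,
$$g_n^2\le CPL^2\,\mathbb E\log(1+X). \tag{9}$$

For $n\ge\tau$, multiply (4) by $2\beta_n$. Using $\beta_nh_n=L$ and $X\le1$, we get
$$g_n^2\le2\beta_n(F_n-\mathbb EF_{n+1})+CL\,\mathbb E[\beta_{n+1}-\beta_n]+CPL^2\,\mathbb E\log(1+X). \tag{10}$$
As $\beta_n$ is nondecreasing and $0\le F\le2\pi L$, summation by parts gives, on every path,
$$\sum_{n=\tau}^N\beta_n(F_n-F_{n+1})\le2\pi L\beta_{N+1}.$$
The logarithms telescope:
$$\sum_{n\le N}\log\frac{\beta_{n+1}}{\beta_n}=\log(Ph_1)+\log\frac{\beta_{N+1}}{PL}\le\log(2+Ph_1)+\frac{\beta_{N+1}}{PL}.$$
The event $\{n\ge\tau\}$ is known at the start of round $n$. We may therefore sum (9) and (10) to obtain, for $S=\mathbb E\sum_{n\le N}g_n^2$,
$$S\le CL\,\mathbb E\beta_{N+1}+CPL^2\log(2+Ph_1). \tag{11}$$

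Every increment of $\beta_n$ is at most $4Lh_1/P$. Hence
$$\beta_{\min(\tau,N+1)}\le\beta_1+240L+4Lh_1/P.$$
For $n\ge\tau$, inequality (3) gives
$$\mathbb E[\beta_{n+1}^2-\beta_n^2]\le3\beta_n^2\,\mathbb EX\le C\Big(g_n^2+\frac M{BPK}\Big).$$
Therefore
$$\mathbb E\beta_{N+1}\le\frac L{h_1}+240L+\frac{4Lh_1}P+C\sqrt{S+\frac{NM}{BPK}} .$$
Substitute this in (11), and use $CL\sqrt S\le S/2+C^2L^2/2$. □

## VI. Discussion on speedups

The learners process $BPKN$ samples in total. The leading terms in Theorems 2 and 4 depend on $B,P,K,N$ only through this product, so both give linear speedup.

For comparison, take model averaging on an ordinary smooth objective with initial gap $\Delta$ and mini-batch variance $\sigma^2=M/B$. With a stepsize chosen from $L,\sigma,\Delta$ and $N$, the bound of [6] is
$$O\Big(\sigma\sqrt{\frac{L\Delta}{PKN}}+\frac{(L\Delta\sigma)^{2/3}}{K^{1/3}N^{2/3}}+\frac{L\Delta}N\Big).$$
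In our setting $\Delta$ is of order $L$ in the worst case. The first term then dominates once $N\gtrsim P^3KL^2/\sigma^2$.

Alg. 2 has the same leading term without knowing any of these four quantities. For every $h_1\in[1/P,P^2]$, it reaches linear speedup after the same number of rounds, up to a factor $\log^2(2P)$. Other values of $h_1$ change only the $1/N$ term.

Unlike the bound of [1], the leading term of Theorem 4 has no logarithm and no dependence on $\gamma$. On the other hand, [1] allows several parameter groups, and the fixed-horizon methods of [12], [8] do not require scale invariance.

Without the adjustment, Theorem 3 rules out every dimension-free convergence rate for the average squared gradient above the threshold. At $\eta_1=C/(PKL)$, its lower bound is of order $L\eta_1M/(BP)$. This is the order of the noise term in the fixed-stepsize bound of [2, Theorem 1]. On these problems, normalization does nothing to lower that floor.

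## VII. Conclusion and future work

Model averaging can disable the rate-tuning of batch normalization even when all learners sample the same data. Stalls are possible exactly when $(K-1)(P-1)\ge2$, and they begin at an effective rate of order $1/(PKL)$. Treating the weight norm as optimizer state, and adjusting it at each averaging step, restores convergence at every learning rate.

Our results have limits. For $K=P=2$ above the threshold, we exclude stalls but do not prove a rate for Alg. 1. The convergence theorems cover SGD steps with a fixed batchsize and one scale-invariant group. The losses in Theorem 3 are worst-case constructions, and we have not tested whether practical networks stall.

It remains to treat Adam and several parameter groups, and to determine whether a Lipschitz Hessian moves the threshold.
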